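# The First Unit Vector as a Starting Vector for the Minimum Eigenvalue of a Toeplitz Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst case errors are determined for projection methods which approximate the minimum eigenvalue $\lambda_1$ of a Toeplitz matrix of order $n$ from spaces generated by the first unit vector. For every positive definite Toeplitz matrix and any $k$ parameters in $[0,\lambda_1)$, the projection of Mackens and Voss has relative error at most $\sinh^2(\log(16n)/(2k))$. For every Hermitian Toeplitz matrix, the error of $k$ Lanczos steps, relative to the width of the spectrum, is at most $\tanh^2(\log(16n)/(2k))$. Neither bound involves a gap, an angle or a random choice. The argument $\log(16n)/(2k)$ is asymptotically best possible if $k=n^{o(1)}$ and, in the Lanczos case, $k/\log n\to\infty$. Exact arithmetic is assumed.

**Keywords.** Toeplitz matrix, eigenvalue problem, projection method, Lanczos method, starting vector

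## 1 Introduction

In this paper we ask how good the first unit vector $e^1$ is as a starting vector for computing the smallest eigenvalue $\lambda_1$ of a Toeplitz matrix $T$. This eigenvalue is needed, for instance, in Pisarenko's frequency estimation [11].

The vector $e^1$ is used because it is cheap: applying $(T-\mu I)^{-1}$ to it costs one Yule–Walker system. It underlies the secular equation of Cybenko and Van Loan [2]. Mackens and Voss [8] project onto the span of several vectors $(T-\mu_jI)^{-1}e^1$ and prove that their method eventually converges cubically. They expect the initial vector $T^{-1}e^1$ to be "not too bad", but give no estimate. Related Krylov space methods were studied by Huckle [5] and Voss [13].

General theory does not support this expectation. For an arbitrary symmetric matrix, $e^1$ may be an eigenvector of the largest eigenvalue. The Kaniel–Paige–Saad bounds (cf. [10]) and their gap-free versions (e.g. [4]) depend on the angle between the starting vector and the wanted eigenvector. Even for a Toeplitz matrix the cosine of this angle can be exponentially small in $n$. Uniform bounds are known for random starting vectors. Kuczyński and Woźniakowski [7] proved that the error of $k$ Lanczos steps, relative to the width of the spectrum, exceeds $\varepsilon$ with probability at most $1.648\sqrt n\,e^{-(2k-1)\sqrt\varepsilon}$. Urschel [12] gave refinements and lower bounds. We know of no such bound for a fixed starting vector on the class of all Toeplitz matrices.

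We show that $e^1$ works for every Hermitian Toeplitz matrix. Our main inequality covers any choice of parameters below $\lambda_1$. In particular, if $T$ is positive definite and $k$ parameters in $[0,\lambda_1)$ are used, then the smallest eigenvalue $\theta_k$ of the projected problem satisfies
$$\lambda_1\le\theta_k\le\lambda_1\cosh^2\frac{\log 16n}{2k}.$$
For $n=1024$ and $k=10$ this gives $\theta_k\le1.26\,\lambda_1$, whatever the condition number. We also construct matrices which show that the argument of $\cosh$ is asymptotically sharp for $k=n^{o(1)}$.

For the Lanczos method started from $e^1$, the worst error over Toeplitz matrices is $(1+o(1))(\log n/(2k))^2$ when $k=n^{o(1)}$ and $k/\log n\to\infty$. The bound of [7] gives $(1+o(1))(\log n/(4k))^2$ with probability tending to one. In this range, therefore, $e^1$ achieves with certainty what that bound promises for a random vector, at the price of twice as many steps. The factor two cannot be reduced.

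Section 2 describes the projection spaces and treats one parameter. Section 3 proves the main inequality, and Section 4 derives error bounds and enclosures from it. Section 5 proves sharpness. Some remarks on the scope of the results close the paper.

## 2 Projection spaces generated by the first unit vector

Let $T$ be a Hermitian Toeplitz matrix of order $n\ge2$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and Rayleigh quotient $R$. Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order.

Given parameters $\mu_1,\dots,\mu_k\in[-\infty,\lambda_1)$, let $q(\lambda)$ be the product of the factors $\lambda-\mu_j$ with finite $\mu_j$, and put
$$V_k:=\{p(T)q(T)^{-1}e^1:\ \deg p\le k-1\},\qquad \theta_k:=\min\{R(x):\ 0\ne x\in V_k\}.$$
Write $u(\mu):=(T-\mu I)^{-1}e^1$ and $u(-\infty):=e^1$. Then $u(\mu_j)\in V_k$ for all $j$. Three cases are of particular interest.

(i) For distinct finite parameters, $V_k$ is the span of the $u(\mu_j)$. This is the space of [8].

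(ii) If all $\mu_j=0$, then $V_k=\operatorname{span}\{T^{-1}e^1,\dots,T^{-k}e^1\}$.

(iii) If all $\mu_j=-\infty$, then $V_k=\operatorname{span}\{e^1,\dots,T^{k-1}e^1\}$, and $\theta_k$ is the result of $k$ Lanczos steps.

The algorithm of [8] also uses parameters above $\lambda_1$. Additional vectors can only lower the minimum of $R$, so our upper bounds apply to it with $k$ counting the parameters below $\lambda_1$.

An argument based on the angle cannot succeed. Let $z_1,\dots,z_{n-1}$ be distinct points of the unit circle forming a set closed under conjugation, and let $T=I+(\sum_jz_j^{\,l-m})_{l,m}$. Then $\lambda_1=1$ is simple, and its eigenvector is the coefficient vector of $\prod_j(z-z_j)$. As all $z_j\to1$, the squared cosine of its angle with $e^1$ tends to $\binom{2n-2}{n-1}^{-1}$.

We use the Toeplitz structure through the following inequality instead. It is an easy consequence of the Gohberg–Semencul formula [3], and we include a direct proof.

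**Lemma 1:** *For real $\mu<\lambda_1$,*
$$\frac1{R(u(\mu))-\mu}\ \ge\ \frac1n\sum_{j=1}^n\frac1{\lambda_j-\mu}.$$

**Proof:** Let $S:=(T-\mu I)^{-1}$ and $u:=Se^1$. The leading and the trailing principal submatrix of $T$ of order $n-1$ are the same matrix $G$. Block inversion with respect to each of them gives
$$S=\frac{uu^*}{u_1}+\begin{pmatrix}0&0\\0&(G-\mu I)^{-1}\end{pmatrix},\qquad \begin{pmatrix}(G-\mu I)^{-1}&0\\0&0\end{pmatrix}\preceq S.$$
With the down-shift matrix $Z$ it follows that $S\preceq uu^*/u_1+ZSZ^T$. Iterating and using $Z^n=0$, we get
$$S\preceq\frac1{u_1}\sum_{j=0}^{n-1}(Z^ju)(Z^ju)^*.$$
Hence $\operatorname{tr}S\le n\|u\|^2/u_1$. Finally, $R(u)-\mu=u_1/\|u\|^2$. ∎

In particular $R(T^{-1}e^1)\le n\lambda_1$ for positive definite $T$.

To treat all parameters at once we change the variable. Fix $\Lambda\in(\lambda_n,\infty]$. For $\theta\in[\lambda_1,\Lambda)$ and $c>0$ let
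$$y(\lambda):=c\,\frac{\theta-\lambda}{\Lambda-\lambda}\quad(\Lambda<\infty),\qquad y(\lambda):=c\,(\theta-\lambda)\quad(\Lambda=\infty).\tag{1}$$
This function decreases strictly on $(-\infty,\Lambda)$. The parameter $-\infty$ is admitted only if $\Lambda<\infty$, and then $y(-\infty)=c$.

**Lemma 2:** *Let $\mu\in[-\infty,\lambda_1)$. If $y(\lambda_1)\ge(1-\frac1n)\,y(\mu)$, then $R(u(\mu))\le\theta$.*

**Proof:** Choose $c$ such that $y(\mu)=1$. The Möbius function $\phi:=1/(1-y)$ has its pole at $\mu$, and it is positive and strictly decreasing on $(\mu,\Lambda)$. For finite $\mu$ it has the form $a+b/(\lambda-\mu)$ with $b>0$, so Lemma 1 yields
$$\phi(R(u(\mu)))\ge\frac1n\sum_j\phi(\lambda_j).$$
For $\mu=-\infty$ this holds with equality, because $\phi$ is affine and $R(e^1)=\operatorname{tr}T/n$. The right hand side is at least $\phi(\lambda_1)/n\ge1=\phi(\theta)$. ∎

## 3 An inequality for arbitrary parameters

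Lemma 2 provides a vector $u(\mu)$ with a small Rayleigh quotient, but $\mu$ is unknown and close to $\lambda_1$. We shall apply to this vector a rational function of $T$ which vanishes at $\mu$ and has its poles at the $\mu_j$. The result lies in $V_k$. Its Rayleigh quotient is still at most $\theta$ if the function amplifies the spectrum below $\theta$ and damps the spectrum above $\theta$.

The next lemma supplies this function. Its construction starts from the classical Chebyshev–Markov rational functions (cf. [1]).

**Lemma 3:** *Let $y_0:=1-1/n$, and let $y_1,\dots,y_k>1$ satisfy*
$$\prod_{j=1}^k\frac{\sqrt{y_j}+\sqrt{y_0}}{\sqrt{y_j}-\sqrt{y_0}}\ge16n.$$
*Let $\mathcal G$ be the space of functions $(1-y)p(y)/\prod_{j=1}^k(y_j-y)$, where $p$ is a real polynomial of degree at most $k-1$. Then some $g\in\mathcal G$ satisfies*
$$|g|\le1\ \text{ on }[-\infty,0],\qquad g\ge1\ \text{ on }[0,y_0].$$

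**Proof:** Let $\|\cdot\|_\infty$ be the maximum norm on $[-\infty,0]$. We first find $g_0\in\mathcal G$ with $g_0(y_0)>\|g_0\|_\infty$. Put $a_j:=\sqrt{y_j}$ for $0\le j\le k$, and
$$\Pi(s):=\prod_{j=1}^k\frac{a_j+s}{a_j-s},\qquad F(s):=\Pi(s)\frac{1-s}{1+s},\qquad H(s^2):=\frac{F(s)+F(-s)}2.$$
Note that $F(-s)=1/F(s)$. The real rational function $H$ is finite at infinity, and its denominator divides $(1-y)\prod_{j=1}^k(y_j-y)$. Since $|F|=1$ on the imaginary axis, $\|H\|_\infty\le1$.

Let
$$\beta:=\frac1{\Pi(1)},\qquad d:=\frac{\Pi'(1)}{\Pi(1)}=\sum_{j=1}^k\frac{2a_j}{a_j^2-1}.$$
Near $s=1$, with $y=s^2$, we have $F(s)=O(1-y)$ and $F(-s)=(1+s)^2/(\Pi(s)(1-y))$. Expanding gives
$$H(y)=\frac{2\beta}{1-y}-\beta(1-d)+O(1-y).$$
Therefore
$$g_0(y):=H(y)-\beta\,\frac{1+y}{1-y}-\beta d$$
vanishes at $y=1$ and belongs to $\mathcal G$.

Since $\Pi$ increases on $[0,1]$, we have $\beta\le1/(16n)$. With $b_j:=\log\frac{a_j+1}{a_j-1}$,
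$$\beta d=e^{-\sum b_j}\sum\sinh b_j\le e^{-\sum b_j}\sinh\Big(\sum b_j\Big)<\frac12 .$$
Moreover $(1+a_0)/(1-a_0)=n(1+a_0)^2<4n$, so $F(a_0)>4$ and $H(y_0)>17/8$. From $\|g_0\|_\infty\le1+\beta+\beta d$ and $(1+y_0)/(1-y_0)=2n-1$ we obtain
$$g_0(y_0)-\|g_0\|_\infty>\frac{17}8-1-2n\beta-2\beta d>0.$$

Now minimize $\|g\|_\infty$ over all $g\in\mathcal G$ with $g(y_0)=1$, and rescale the minimizer such that $\|g\|_\infty=1$. Comparison with $g_0$ shows $g(y_0)>1$.

The functions in $\mathcal G$ that vanish at $y_0$ form a Haar space of dimension $k-1$ on the compact interval $[-\infty,0]$; a zero at $-\infty$ corresponds to a drop in the degree of $p$. By the alternation theorem, $g$ takes the values $\pm1$ alternately at $k$ points of this interval.

Suppose that $g(y_*)<1$ for some $y_*\in[0,y_0)$, and choose $\gamma$ with $\max\{0,g(y_*)\}<\gamma<1$. The equation $g=\gamma$ has $k-1$ solutions between the alternation points. It has one more in $(y_*,y_0)$ and another in $(y_0,1)$. This is impossible for a nonconstant rational function of degree at most $k$. ∎

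**Theorem 4:** *Let $T$ be a Hermitian Toeplitz matrix of order $n\ge2$, and let $\mu_1,\dots,\mu_k\in[-\infty,\lambda_1)$. Let $\Lambda\in(\lambda_n,\infty]$, with $\Lambda<\infty$ if some $\mu_j=-\infty$. Then the function $y$ in (1) with $\theta=\theta_k$ satisfies*
$$\prod_{j=1}^k\frac{\sqrt{y(\mu_j)}+\sqrt{y(\lambda_1)}}{\sqrt{y(\mu_j)}-\sqrt{y(\lambda_1)}}\ \le\ 16n.\tag{2}$$

**Proof:** The product is independent of $c$, continuous in $\theta$, and equal to $1$ for $\theta=\lambda_1$. If (2) fails, the product therefore exceeds $16n$ for some $\theta\in(\lambda_1,\theta_k)$. Fix this $\theta$, and choose $c$ such that $y(\lambda_1)=1-1/n$.

Since $u(\mu_j)\in V_k$, we have $R(u(\mu_j))>\theta$. Lemma 2 thus implies $y_j:=y(\mu_j)>1$ for all $j$. Hence there is a finite $\mu<\lambda_1$ with $y(\mu)=1$. By Lemma 2 again, $u:=u(\mu)$ satisfies $R(u)\le\theta$.

Take $g$ from Lemma 3 and put $h:=g\circ y$. The poles of $h$, with multiplicities and including a possible pole at infinity, are among the $\mu_j$. Thus $hq$ is a polynomial of degree at most $k$, and it vanishes at $\mu$. Consequently
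$$x:=h(T)u=h(T)(T-\mu I)^{-1}e^1\in V_k.$$

Let $c_i$ be the coefficients of $u$ in an orthonormal eigenbasis. We have $h\ge1$ on $[\lambda_1,\theta]$ and $|h|\le1$ on $[\theta,\lambda_n]$. Therefore
$$x^*(T-\theta I)x=\sum_i(\lambda_i-\theta)h(\lambda_i)^2|c_i|^2\le\sum_i(\lambda_i-\theta)|c_i|^2\le0.$$
Since $R(u)\le\theta$, some $c_i$ with $\lambda_i\le\theta$ is nonzero, so $x\ne0$. It follows that $\theta_k\le\theta$, a contradiction. ∎

## 4 Error bounds and enclosures

**Theorem 5:** *Let $T$ be a Hermitian Toeplitz matrix of order $n\ge2$.*

*(i) If $T$ is positive definite and $\mu_1,\dots,\mu_k\in[0,\lambda_1)$, then*
$$\theta_k-\lambda_1\le\lambda_1\sinh^2\frac{\log16n}{2k}.$$

*(ii) After $k$ Lanczos steps started from $e^1$,*
$$\theta_k-\lambda_1\le(\lambda_n-\lambda_1)\tanh^2\frac{\log16n}{2k}.$$

**Proof:** Inequality (2) can be written as
$$2\sum_j\operatorname{artanh}\sqrt{y(\lambda_1)/y(\mu_j)}\le\log16n.$$
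For (i) take $\Lambda=\infty$. Then $y(\lambda_1)/y(\mu_j)\ge1-\lambda_1/\theta_k$. Hence $1-\lambda_1/\theta_k\le\tanh^2(\log(16n)/(2k))$, which is equivalent to the claim. In (ii) every quotient equals $(\theta_k-\lambda_1)/(\Lambda-\lambda_1)$, and we let $\Lambda\downarrow\lambda_n$. ∎

Applied to $-T$, part (ii) gives the same bound for the largest eigenvalue. The argument also extends to blocks.

**Corollary 6:** *Theorems 4 and 5 hold for Hermitian block Toeplitz matrices of total order $n$ with blocks of order $b$, if $V_k$ is replaced by the sum of the spaces generated by $e^1,\dots,e^b$.*

**Proof:** Let $E:=(e^1,\dots,e^b)$ and $U:=SE$. In the proof of Lemma 1 use the block shift, and replace $uu^*/u_1$ by $U(E^*U)^{-1}U^*$. This gives
$$\operatorname{tr}S\le\frac nb\operatorname{tr}\big((E^*U)^{-1}U^*U\big)\le n\max_{w\ne0}\frac{\|Uw\|^2}{w^*E^*Uw}.$$
So Lemma 1 holds with $u(\mu):=Uw$ for a maximizing $w$. For $\mu=-\infty$ take $u:=Ew$, where $w$ is a lowest eigenvector of the diagonal block; then $R(u)\le\operatorname{tr}T/n$. Lemma 2 follows as before, and all vectors used in the proof of Theorem 4 as elements of $V_k$ lie in the enlarged space. ∎

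For example, let $B$ be any complex Toeplitz matrix of order $m$. After a permutation, $\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$ is block Toeplitz with $b=2$, and its extreme eigenvalues are $\pm\|B\|$. Thus $k$ block Lanczos steps from two fixed unit vectors give $\|B\|$ with relative error at most $\log^2(32m)/(2k^2)$.

Theorem 4 also turns the upper bound $\theta_k$ into a lower bound, which can serve as the next parameter. Let $T$ be positive definite and $\mu_1:=0$. Given $\mu_1<\dots<\mu_k<\lambda_1$, compute $\theta_k$, and let $\mu_{k+1}$ be the solution $\ell\in(\mu_k,\theta_k)$ of
$$\prod_{j=1}^k\frac{\sqrt{\theta_k-\mu_j}+\sqrt{\theta_k-\ell}}{\sqrt{\theta_k-\mu_j}-\sqrt{\theta_k-\ell}}=17n.\tag{3}$$

**Theorem 7:** *For every positive definite Toeplitz matrix of order $n\ge2$ this method is well defined. With $m:=\lfloor\log_3 17n\rfloor+1$,*
$$\mu_{k+1}<\lambda_1\le\theta_k,\qquad\theta_k-\mu_{k+1}\le4^{-\lfloor k/m\rfloor}\,n\lambda_1.$$

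**Proof:** The left hand side of (3) decreases strictly from $\infty$ to $1$ on $(\mu_k,\theta_k]$. By Theorem 4 it is at most $16n$ at $\ell=\lambda_1$. Hence $\mu_{k+1}$ exists, is unique, and is less than $\lambda_1$.

Put $\delta_k:=\theta_k-\mu_{k+1}$ and $\delta_0:=\theta_1\le n\lambda_1$. The spaces $V_k$ are nested, so the $\delta_k$ decrease and $\theta_k-\mu_j\le\delta_{j-1}$ for $j\le k$. If $k\ge m$ and $\delta_k\ge\delta_{k-m}/4$, then each of the last $m$ factors in (3) is at least $3$. This contradicts $3^m>17n$. ∎

This rate is slower than that of bisection. However, the method needs no inertia test and solves only positive definite systems.

## 5 Sharpness of the bounds

We construct matrices with an isolated smallest eigenvalue which carries a weight of only about $n^{-2}$ in $e^1$. In a random unit vector this weight would be about $n^{-1}$, which accounts for the factor two in the number of steps.

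The construction perturbs the Fourier nodes in the pattern which is extremal for Kadec's $1/4$-theorem [6]; see [9] for the polynomial version of that theorem. The special case of Kadec's estimate that we need is proved below.

Fix $\eta\in(0,1/10)$. Constants $C$ depend only on $\eta$. For $x\in\mathbb R^n$ let $\Delta x:=(x_1,x_2-x_1,\dots,x_n-x_{n-1},-x_n)^T$.

**Lemma 8:** *There is a constant $C$ such that for all integers $1\le J\le n/C$ there are a real symmetric positive semidefinite Toeplitz matrix $A$ of order $n$ and a real unit vector $x$ with $Ax=0$ and*
$$\lambda_2(A)\ge1-\eta,\qquad\|A\|\le C,\qquad\max_l\|(A-I)e^l\|\le C\sqrt{J/n},\qquad\|\Delta x\|^2\le\frac C{nJ^{1-\eta}}.$$

**Proof:** Let $\kappa:=(1-\eta)/4$ and $v(t):=n^{-1/2}(e^{2\pi itl/n})_l$, where $l$ runs from $-\frac{n-1}2$ to $\frac{n-1}2$ in unit steps. For integers $-n/2<j\le n/2$ put
$$t_j:=j+\kappa\operatorname{sign}j\quad(|j|\le J),\qquad t_j:=j\quad(|j|>J).$$
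Let $U$ be the unitary matrix with columns $v(j)$, and let $W$ have the columns $v(t_j)$. With $D:=\operatorname{diag}(2\pi\kappa l/n)$ and the coordinate projectors $E_\pm$ onto the indices $1\le\pm j\le J$,
$$W-U=(\cos D-I)\,U(E_++E_-)+i\sin D\;U(E_+-E_-).$$
Thus $\|W-U\|\le1-\gamma$, where $\gamma:=\cos\pi\kappa-\sin\pi\kappa>0$. All singular values of $W$ lie in $[\gamma,2]$.

Put $\tau:=2/\gamma^2$, $M:=\lceil4\tau/\eta\rceil$ and $K:=MJ$. By the choice of $C$ we may assume $K\le n/4$. Define
$$A:=I-\sum_{|j|\le K}v(j)v(j)^*+\tau\sum_{0<|j|\le K}v(t_j)v(t_j)^*.$$
This matrix is Toeplitz and positive semidefinite, and it is real because $t_{-j}=-t_j$. We have $\|A\|\le1+4\tau$. All entries of $v(t)$ have modulus $n^{-1/2}$, so
$$\|(A-I)e^l\|\le(1+2\tau)\sqrt{(2K+1)/n}.$$

*The second eigenvalue.* By interlacing it suffices to prove $\tilde A:=A+\tau v(0)v(0)^*\succeq(1-\eta)I$. Write $f=f'+f''$, where $f'$ lies in the span of the $v(j)$, $|j|\le K$, and $f''$ is orthogonal to this span. Then
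$$\sum_{|j|\le K}|v(t_j)^*f'|^2=\|W^*f'\|^2\ge\gamma^2\|f'\|^2.$$
For $|j|\le J$ and $K<|\nu|\le n/2$, summing the geometric series gives
$$|v(t_j)^*v(\nu)|\le\frac1{2\operatorname{dist}(t_j-\nu,n\mathbb Z)}\le\frac1{|\nu|}.$$
Among the indices $|j|\le K$, only the $2J$ perturbed ones can have $v(t_j)^*f''\ne0$. Hence
$$\sum_{|j|\le K}|v(t_j)^*f''|^2\le2J\cdot\frac2K\,\|f''\|^2=\frac4M\|f''\|^2.$$
Using $|a+b|^2\ge\frac12|a|^2-|b|^2$, we obtain
$$f^*\tilde Af\ge\|f'\|^2+(1-4\tau/M)\|f''\|^2\ge(1-\eta)\|f\|^2.$$

*The null vector.* The $n$ nodes $z_j:=e^{2\pi it_j/n}$ form a set closed under conjugation. Let $X(z):=\prod_j(z-z_j)$, and let $\tilde x\in\mathbb R^n$ be the coefficient vector of $X(z)/(z-1)$. Then $v(t_j)^*\tilde x=0$ for all $j\ne0$, so $A\tilde x=0$.

The polynomial $X(z)-z^n$ has degree less than $n$ and modulus $1$ at all nodes. Its coefficient vector $a$ therefore satisfies $\|W^*a\|=1$, whence $\|a\|\le1/\gamma$. The coefficient vector of $X$ is $-\Delta\tilde x$, so $\|\Delta\tilde x\|\le1+1/\gamma$.

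On the other hand, comparison with the roots of unity gives
$$\sqrt n\,\|\tilde x\|\ge|X'(1)|=n\prod_{j=1}^J\frac{\sin^2(\pi(j+\kappa)/n)}{\sin^2(\pi j/n)}.$$
From $\cot s\ge1/s-1$ on $(0,\pi/2]$ we get
$$\log\frac{\sin(\pi(j+\kappa)/n)}{\sin(\pi j/n)}\ge\log\Big(1+\frac\kappa j\Big)-\frac{\pi\kappa}n\ge\kappa\log\Big(1+\frac1j\Big)-\frac{\pi\kappa}n.$$
Summation over $j$ yields $\|\tilde x\|^2\ge nJ^{4\kappa}/C$. Take $x:=\tilde x/\|\tilde x\|$. ∎

Next we add a multiple of the second difference matrix. This spreads the weight of $e^1$ over an interval and hardly affects the null vector.

**Lemma 9:** *Let $N=N(n)\to\infty$ be integers with $\log N=o(\log n)$, and let $1\le\rho\le N$. For all large $n$ there is a real symmetric Toeplitz matrix $B$ of order $n$ with the following properties, where $\sigma$ is its spectral measure with respect to $e^1$.*

*(i) $0\le\lambda_1(B)\le n^{-2+2\eta}$, $\ \lambda_2(B)\ge1-\eta$, and $\lambda_n(B)\le\rho+C$.*

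*(ii) $\sigma(\{\lambda_1(B)\})\le n^{-2+2\eta}$.*

*(iii) $\sigma(\mathcal I)\ge N^{-12}$ for every interval $\mathcal I\subset[1,1+\rho]$ of length $1/N$.*

**Proof:** Take $A$ and $x$ from Lemma 8 with $J:=\lfloor n/N^{24}\rfloor$. Put
$$L:=\tfrac14\Delta^T\Delta=\tfrac14\operatorname{tridiag}(-1,2,-1),\qquad B:=A+\rho L,\qquad\xi:=\|\Delta x\|.$$
For large $n$ we have $4\rho\xi^2\le n^{-2+2\eta}$. Since $0\preceq L\preceq I$ and $x^TBx=\rho\xi^2/4$, statement (i) follows.

Let $w$ be the unit eigenvector for $\lambda_1(B)$ with $w^Tx\ge0$, and let $x_\perp$ be the component of $x$ orthogonal to $w$. Then $(1-\eta)\|x_\perp\|^2\le\rho\xi^2/4$, and so $\|x-w\|^2\le2\|x_\perp\|^2\le\rho\xi^2$. Together with $|x_1|\le\xi$ this gives $w_1^2\le4\rho\xi^2$, which proves (ii).

For (iii), write the midpoint of $\mathcal I$ as $\lambda=1+\rho\sin^2(\varphi/2)$ with $0<\varphi<\pi$. Both $\sin^2(\varphi/2)$ and $\cos^2(\varphi/2)$ are at least $1/(2N^2)$, so $\sin\varphi\ge1/N$. With $m:=N^8<n$ define
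$$a_l:=\max\{1-l/m,0\}\sin l\varphi,\qquad l=1,\dots,n.$$
Then $a_1\ge1/(2N)$, $\|a\|\le N^4$ and $\sum|a_l|\le m$. The vector $La-\sin^2(\varphi/2)a$ has at most $m$ nonzero entries, each of modulus at most $1/(2m)$. Hence, for large $n$,
$$\|(B-\lambda I)a\|\le\frac{\rho}{2\sqrt m}+Cm\sqrt{J/n}\le\frac12N^{-3}+CN^{-4}\le N^{-3}.$$
The component of $a$ belonging to eigenvalues outside $\mathcal I$ thus has norm at most $2N^{-2}$. Therefore
$$\frac1{2N}\le a^Te^1\le N^4\sqrt{\sigma(\mathcal I)}+2N^{-2},$$
which implies (iii) for large $n$. ∎

**Theorem 10:** *Let $n\to\infty$, and let $k=k(n)\ge1$ satisfy $\log k=o(\log n)$.*

*(i) The supremum of $(\theta_k-\lambda_1)/\lambda_1$ over all real symmetric positive definite Toeplitz matrices of order $n$ and all parameters in $[0,\lambda_1)$ equals*
$$\sinh^2\Big((1+o(1))\frac{\log n}{2k}\Big).$$
*The same holds if all parameters are required to be $0$, or if they are required to be distinct.*

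*(ii) Suppose also that $k/\log n\to\infty$. For $k$ Lanczos steps from $e^1$, the supremum of $(\theta_k-\lambda_1)/(\lambda_n-\lambda_1)$ over all real symmetric Toeplitz matrices of order $n$ with $\lambda_1<\lambda_n$ equals*
$$(1+o(1))\Big(\frac{\log n}{2k}\Big)^2.$$

**Proof:** The upper bounds follow from Theorem 5. For the lower bounds put
$$N:=k^2\lceil\log n\rceil^2,\qquad\alpha:=(1-2\eta)\frac{\log n}{2k},\qquad s:=\frac1{\sinh^2\alpha}.$$
For large $n$ we have $1/n\le s\le k^2$.

Let $B$ be given by Lemma 9. Suppose that a real function $r$ satisfies
$$\max_{[1,1+\rho]}|r|=1,\qquad\max_{[1,1+\rho]}|r'|\le4k^2,\qquad|r(\lambda_1(B))|\le2n^{1-2\eta}.\tag{4}$$
Then $|r|\ge1/2$ on a subinterval of $[1,1+\rho]$ of length $1/N$. The only eigenvalue of $B$ below $1-2\eta$ is $\lambda_1(B)$. Thus, for large $n$ and uniformly in $r$,
$$\int\big(\lambda-(1-2\eta)\big)\,r(\lambda)^2\,d\sigma(\lambda)\ge\frac\eta2N^{-12}-4n^{-2\eta}>0.\tag{5}$$
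So the Rayleigh quotient of $B$ at $r(B)e^1$ exceeds $1-2\eta$.

To verify (4) we use the inequalities of Markov and Chebyshev (cf. [1]). If $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le k^2$ on $[-1,1]$, and $|p(t)|\le e^{2ka}$ for $|t|\le\cosh2a$, $a\ge0$. Since $B$ is real, real polynomials suffice.

(i) Take $\rho:=N$, $T:=B+sI$ and all $\mu_j=0$. Every real vector in $V_k$ has the form $r(B)e^1$, where $r$ is a polynomial of degree at most $k$ in $t=(1+s)/(\lambda+s)$. Normalize $r$ as in the first condition of (4).

The interval $1\le\lambda\le1+N$ corresponds to $t_0\le t\le1$, where $t_0=(1+s)/(1+s+N)\le1/2$. On this interval $|dt/d\lambda|\le1$, so Markov's inequality gives the second condition.

The point $\lambda_1(B)$ corresponds to some $t\in(1,1+1/s]$. The increasing affine map of $[t_0,1]$ onto $[-1,1]$ takes this point to at most
$$1+\frac2{s(1-t_0)}\le1+2\Big(1+\frac{2k^2}N\Big)\sinh^2\alpha\le\cosh\Big(2\alpha\Big(1+\frac{k^2}N\Big)\Big).$$
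Since $k^2\log n/N\to0$, Chebyshev's inequality gives the third condition.

By (5), $\theta_k>s+1-2\eta$, whereas $s\le\lambda_1(T)\le s+n^{-2+2\eta}$. As $n^{-2+2\eta}=o(s)$, we obtain for large $n$
$$\frac{\theta_k-\lambda_1}{\lambda_1}\ge(1-3\eta)\sinh^2\alpha\ge\sinh^2\big((1-3\eta)\alpha\big).$$
Inequality (5) says that a quadratic form in the numerator polynomial $p$ of the definition of $V_k$ is positive definite. This form depends continuously on the parameters. The estimate therefore persists for distinct parameters sufficiently close to $0$.

(ii) Now $\alpha\to0$ and $s\to\infty$. Take $\rho:=s$ and $T:=B$. Every real vector in $V_k$ is $r(B)e^1$ with $\deg r<k$. After normalization, (4) follows from the same two inequalities, because $1+2/\rho=\cosh2\alpha$. Hence $\theta_k>1-2\eta$, and for large $n$
$$\frac{\theta_k-\lambda_1}{\lambda_n-\lambda_1}\ge\frac{1-2\eta-n^{-2+2\eta}}{s+C}\ge(1-3\eta)\alpha^2.$$

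Since $\eta$ can be chosen arbitrarily small, both statements follow. ∎

In particular, for fixed $k$ the worst value of $\theta_k/\lambda_1$ in part (i) is $n^{1/k+o(1)}$.

## 6 Concluding remarks

The first unit vector, which was chosen for its low cost, is a reliable starting vector for both extreme eigenvalues of every Hermitian Toeplitz matrix. This does not extend to interior eigenvalues. For the symmetric Toeplitz matrix with first row $(1,0,\frac12)$, the middle eigenvector is $e^2$, and it is orthogonal to every $V_k$.

The constant $16$ has not been optimized, and we make no claim of sharpness outside the ranges in Theorem 10. Part (i) of that theorem concerns parameters at or near $0$. It is not a lower bound for adaptive choices such as the one in [8]. Rounding errors have not been considered.
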